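\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fgd}{\textsc{Fgd}}
\newcommand{\afm}{\textsc{Afm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xo}{X^\star}
\newcommand{\Uo}{U^\star}
\newcommand{\Pw}{\mathcal{P}_w}
\newcommand{\Sh}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\ang}{Ang}

\title{Trading Columns for Initialization\\ in Factored Semi-definite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

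\begin{document}
\maketitle

\begin{abstract}
Factored methods minimize a convex function $f$ over positive semi-definite matrices while storing only thin factors. For a rank-$r$ optimum and condition number $\kappa$, known methods either use $r$ columns and need a very accurate starting point, or use at least of order $\kappa r$ columns and start anywhere. We determine what happens in between.

Let $\theta$ bound the Euclidean norm of the sines of the principal angles between the initial and the optimal column space. We give a first-order method with $r+p$ columns that reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations whenever $p+1\ge C\kappa\theta^2$. Conversely, if $p\le c\kappa\theta^2$, every randomized first-order method with $r+p$ columns needs $\exp(\Omega(\sqrt\kappa\,\theta))$ evaluations. If $f$ is only smooth, the error after $k$ steps from factor distance $D$ is $O(1/k^2+D^4/(p+1))$, and the second term is necessary up to logarithms. These results strengthen the guarantees of Bhojanapalli, Kyrillidis and Sanghavi in the starting points allowed, in the rate, and in the assumptions on the optimum.
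\end{abstract}

\section{Introduction}

Let $f$ be a convex differentiable function of a symmetric $n\times n$ matrix. This paper is about the problem
\begin{equation}\label{eq:problem}
\underset{X}{\text{minimize}}\quad f(X)\qquad\text{subject to}\quad X\succeq0 .
\end{equation}
Let $\Xo$ be an optimum, $f^\star=f(\Xo)$, and let $\Xo_r=\Uo_r(\Uo_r)^\top$ be a best rank-$r$ approximation of $\Xo$. For large $n$ one would like to work only with matrices $X=UU^\top$, where $U$ has few columns. We call the number of columns the \emph{width}.

Bhojanapalli, Kyrillidis and Sanghavi \cite{bks} analyzed factored gradient descent (\fgd), $U^+=U-\eta\nabla f(UU^\top)U$, at width $r$. Suppose that $f$ is $M$-smooth and restricted $m$-strongly convex, and put
\[
\kappa=\frac Mm,\qquad \tau=\frac{\sigma_1(\Xo)}{\sigma_r(\Xo)},\qquad
\gamma=\frac{\|\nabla f(\Xo)\|_2}{m\,\sigma_r(\Xo)},\qquad \zeta=\|\Xo-\Xo_r\|_F .
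\]
Their main theorem \cite[Theorem 4.2]{bks} assumes
\begin{equation}\label{eq:old}
\dist(U^0,\Uo_r)\le\frac{\sigma_r(\Uo_r)}{100\,\kappa\tau}
\qquad\text{and}\qquad
\zeta\le\frac{\sigma_r(\Xo)}{200\,\kappa^{1.5}\tau}.
\end{equation}
It gives accuracy $\varepsilon$, up to a term proportional to $\sqrt\kappa\,\zeta$, after $O((\kappa\tau+\gamma)\log(1/\varepsilon))$ iterations. Later work enlarged the relative radius to order $1/\sqrt\kappa$ and removed $\tau$ from the rate \cite{park,tong}. At the other extreme, methods of width roughly $\kappa r$ need no initialization \cite{allenzhu,axiotis}. Neither type of result says how many columns are needed when the starting point is informative but lies outside the $1/\sqrt\kappa$ radius.

\medskip\noindent\textbf{Overview of the results.}
We answer this question up to constant factors and an additive polylogarithmic term. The upper bounds are for a new algorithm, the \emph{anchored factored method} (\afm), in the first-order oracle model of \cite{bks}. All its iterates and query points have rank at most $r+p$.

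\begin{itemize}
\item[$(i)$] \emph{Extra columns enlarge the region of convergence.} \afm\ converges if the principal angles between the initial and the optimal column space satisfy $\|\sin\Theta\|_F\lesssim\sqrt{(p+1)/\kappa}$. The eigenvalues of the starting point are arbitrary. The method uses $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations, independently of $\tau$ and $\gamma$, and it needs no assumption on $\zeta$ (Theorem~\ref{thm:main}). For example, a start at constant relative distance costs $O(\kappa)$ additional columns, whatever the value of $r$.

\item[$(ii)$] \emph{Smooth objectives.} Without strong convexity, and from any start at factor distance $D$, the error is $O(1/k^2+D^4/(p+1))$ (Theorem~\ref{thm:smooth}). An $O(1/k)$ bound with no second term is stated for \fgd\ in \cite[Theorem 4.1]{bks}. A $2\times2$ example shows that this statement fails in general.

\item[$(iii)$] \emph{The columns are necessary.} If $p$ is below a small multiple of $\kappa\|\sin\Theta\|_F^2$, then any first-order method of width $r+p$ needs a number of queries exponential in $\sqrt\kappa\|\sin\Theta\|_F$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
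\end{itemize}

Like \fgd, the method can be run with $O(n(r+p))$ memory, touching the gradient only through products with thin matrices. Proposition~\ref{prop:cost} counts these products.

\paragraph{Roadmap.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:algo} describes the method. Section~\ref{sec:main} states the convergence results and Section~\ref{sec:init} the lower bound. Section~\ref{sec:proofs} proves convergence, and Section~\ref{sec:related} compares with earlier work. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} An unmarked norm $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. PSD stands for positive semi-definite. A symmetric matrix is split into its PSD parts as $N=N_+-N_-$.

We fix integers $1\le r\le\rank(\Xo)$ and $p\ge0$, and write
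\[
w=r+p,\qquad s=p+1 .
\]
The width $w$ may exceed $\rank(\Xo)$. We denote by $\Pw(N)$ a nearest PSD matrix of rank at most $w$ to $N$. It equals $N_+$ when $N$ has at most $w$ positive eigenvalues.

For $U,U'\in\R^{n\times r}$, let $\dist(U,U')$ be the minimum of $\|U-U'O\|$ over orthogonal $O$. We use a weaker measure of closeness.

\begin{definition}
For $Q,Q'\in\R^{n\times r}$ with orthonormal columns, let
\[
\ang(Q,Q')=\|(I-QQ^\top)Q'\|=\tfrac1{\sqrt2}\|QQ^\top-Q'Q'^\top\| .
\]
\end{definition}

This is the norm $\|\sin\Theta\|_F$ of the sines of the principal angles. It is a metric on subspaces and is at most $\sqrt r$. Let $Q^\star$ hold the $r$ leading eigenvectors of $\Xo_r$. If the range of $Q^0$ contains that of $U^0$, then $I-Q^0Q^{0\top}$ annihilates $U^0$, and therefore
\begin{equation}\label{eq:compare}
\sigma_r(\Uo_r)\ang(Q^0,Q^\star)\le\|(I-Q^0Q^{0\top})\Uo_r\|\le\dist(U^0,\Uo_r).
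\end{equation}

\noindent\textbf{Assumptions.} The conditions on $f$ are those used in \cite{bks}.

\begin{definition}
The convex function $f$ is \emph{$M$-smooth} if $\|\nabla f(X)-\nabla f(Y)\|\le M\|X-Y\|$ for all $X,Y\succeq0$. It is \emph{$(m,w)$-restricted strongly convex} if
\[
f(Y)\ge f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac m2\|Y-X\|^2
\]
for all $X,Y\succeq0$ of rank at most $w$.
\end{definition}

We also use the optimality conditions $\nabla f(\Xo)\succeq0$ and $\nabla f(\Xo)\Xo=0$. Strict complementarity is not assumed.

\section{The anchored factored method}\label{sec:algo}

An \emph{anchor} is a matrix $Q\in\R^{n\times r}$ with orthonormal columns. Given an anchor, put
\[
P=I-QQ^\top,\qquad \ell(X)=\tr(PX).
\]
The method takes accelerated gradient steps on $f+\mu\ell$. Since $\ell(UU^\top)=\|PU\|^2$, the penalty is weight decay on the part of $U$ outside the anchor.

\paragraph{Shrinkage.} Acceleration forms convex combinations, which increase the rank. We restore the rank as follows. Write $T\succeq0$ as $U_1U_1^\top+U_2U_2^\top$, where $U_1$ has $r$ columns and $Q^\top U_2=0$. To obtain such a splitting, take any factor $U$ of $T$ with at least $r$ columns and rotate it by the orthogonal factor of a full QR decomposition of $U^\top Q$. Define
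\[
\Sh(T)=U_1U_1^\top+(U_2U_2^\top-\lambda I)_+,\qquad \lambda=\lambda_{p+1}(U_2U_2^\top),
\]
with $\lambda=0$ if $p\ge n$. Any choice of splitting is allowed. The second term is the Frequent Directions step of Liberty \cite{liberty}, applied only outside the anchor.

\begin{lemma}[Shrinkage]\label{lem:shrink}
The matrix $\Sh(T)$ is PSD and has rank at most $w$. The removed part $Z=T-\Sh(T)$ is PSD and satisfies
\[
\ell(Z)\ge\sqrt s\,\|Z\|,\qquad\quad \|Z\|\le\frac{\ell(D)}{\sqrt s}+\|T-D\|\quad\text{for every }D\succeq0 .
\]
\end{lemma}

Algorithm~\ref{alg:stage} is the method for smooth $f$. Under restricted strong convexity, Algorithm~\ref{alg:afm} restarts it with a new anchor each time the error bound is halved.

\begin{algorithm}[ht]
\caption{$\textsc{Stage}(X_0,Q,R,b,c,K)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE $V_0=X_0$.
\FOR{$k=0,\dots,K-1$}
\STATE $t_k=\frac2{k+2}$,\quad $\rho_k=t_kR+c$,\quad $\mu_k=\frac{4M\rho_kc}{b}$,\quad $\eta_k=\frac1{16Mt_k}$.
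\STATE $W_k=\Pw\big((1-t_k)X_k+t_kV_k\big)$.
\STATE $V_{k+1}=\Pw(N_k)$, where $N_k=V_k-\eta_k\big(\nabla f(W_k)+\mu_kP\big)$.
\STATE $X_{k+1}=\Sh\big((1-t_k)X_k+t_kV_{k+1}\big)$.
\ENDFOR
\STATE Return $X_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\afm(X^0,Q^0,R,\theta)$}\label{alg:afm}
\begin{algorithmic}[1]
\FOR{$j=0,1,2,\dots$}
\STATE $R_j=2^{-j}R$,\quad $c_j=\frac{R_j}{26\sqrt\kappa}$,\quad $b_j=8R_j^2\big/\max\{2R_j/\theta,\ \lambda_r(X^j)-R_j\}$.
\STATE Let $Q$ hold $r$ leading left singular vectors of $[\,X^j,\ (R_j/\theta)Q^0\,]$.
\STATE $\widehat X=\textsc{Stage}(X^j,Q,R_j,b_j,c_j,\lceil104\sqrt\kappa\rceil)$.
\STATE $X^{j+1}=\widehat X$ if $\|\widehat X-X^j\|\le\frac32R_j$, and $X^{j+1}=X^j$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Choice of the penalty.} The following informal calculation explains the parameters. At a point with objective gap $\delta$, the negative part of $\nabla f$ has Frobenius norm at most $\sqrt{2M\delta}$. If $\mu\gtrsim\sqrt{M\delta/s}$, the gradient can therefore overcome the penalty in at most $p$ directions outside the anchor. By Lemma~\ref{lem:shrink}, shrinkage then saves more in $\mu\ell$ than it costs in $f$. The price is a bias $\mu\,\ell(\Xo)$, which stays below $\delta$ until $\delta\approx M\ell(\Xo)^2/s$.

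\paragraph{Computational complexity.} Apart from line 5 of Algorithm~\ref{alg:stage}, each operation acts on factors with $O(w)$ columns and costs $O(nw^2)$. Line 5 need not be performed exactly.

\begin{definition}\label{def:adm}
A PSD matrix $V_{k+1}$ of rank at most $w$ is an \emph{admissible update} if, for some $0\preceq\Delta\preceq\frac14\mu_kP$ and $\widetilde N=N_k-\eta_k\Delta$,
\[
\|V_{k+1}-\widetilde N\|^2\le\|\Pw(\widetilde N)-\widetilde N\|^2+(c/16)^2 .
\]
\end{definition}

The exact update is admissible. Both convergence theorems hold for arbitrary admissible updates.

\section{Convergence of \afm}\label{sec:main}

\subsection{$1/k^2$ convergence rate for smooth $f$}

The first theorem places no restriction on the distance to the optimum or on its rank.

\begin{theorem}[Smooth $f$]\label{thm:smooth}
Let $f$ be convex and $M$-smooth. Let $X_0\succeq0$ have rank at most $w$, let $Q$ be any anchor, and let $R,b>0$ satisfy $\|X_0-\Xo\|\le R$ and $\ell(\Xo)\le b$. With $c=16b/\sqrt{p+1}$, the iterates of Algorithm~\ref{alg:stage} satisfy
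\[
f(X_k)-f^\star\le32M\Big(\frac R{k+1}+\frac{12\,b}{\sqrt{p+1}}\Big)^2\qquad(k\ge1).
\]
\end{theorem}

If $\rank(\Xo)=r$ and the anchor spans the columns of $U^0$, then \eqref{eq:compare} allows $b=\dist(U^0,\Uo_r)^2$. Accuracy $\varepsilon$ then takes $O(R\sqrt{M/\varepsilon})$ gradients and $O(M\dist(U^0,\Uo_r)^4/\varepsilon)$ extra columns.

\subsection{Accelerated linear rate under restricted strong convexity}

The next theorem is our main result.

\begin{theorem}[Restricted strongly convex $f$]\label{thm:main}
Let $f$ be convex, $M$-smooth and $(m,r+p)$-restricted strongly convex. Let $X^0\succeq0$ be any matrix of rank at most $r+p$, and let $R>0$ be any upper bound on $\|X^0-\Xo_r\|$. Suppose that $\theta>0$ satisfies
\begin{equation}\label{eq:angle}
\ang(Q^0,Q^\star)\le\theta\le\frac1{1700}\sqrt{\frac{p+1}\kappa}.
\end{equation}
Then, after $j\lceil104\sqrt\kappa\rceil$ gradient evaluations at PSD matrices of rank at most $r+p$, \afm\ returns $X^j\succeq0$ of rank at most $r+p$ with
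\[
\|X^j-\Xo_r\|\le\max\big\{2^{-j}R,\ \ 52\sqrt\kappa\,\|\Xo-\Xo_r\|\big\}.
\]
\end{theorem}

The true angle need not be known, since one can always run the method with the largest $\theta$ allowed by \eqref{eq:angle}. Combining the theorem with \eqref{eq:compare} gives a statement in the metric of \cite{bks}.

\begin{corollary}[Exact recovery]\label{cor:exact}
Let $\rank(\Xo)=r$ and $\dist(U^0,\Uo_r)\le\theta\,\sigma_r(\Uo_r)$, with any $\theta>0$. Put $p=\lfloor1700^2\kappa\theta^2\rfloor$, and let $f$ be as in Theorem~\ref{thm:main}. Then \afm\ of width $r+p$ finds $X$ with $\|X-\Xo\|\le\varepsilon<R$ in $\lceil104\sqrt\kappa\rceil\lceil\log_2(R/\varepsilon)\rceil$ gradient evaluations.
\end{corollary}

\begin{remark}
For $p=0$, the hypotheses on $f$ are exactly those of \cite[Theorem 4.2]{bks}. The first condition in \eqref{eq:old} is replaced by a bound of order $1/\sqrt\kappa$ on the angles alone, and the second is dropped. By \cite[Lemma 5.4]{tu}, $\dist(U,\Uo_r)^2\le\|UU^\top-\Xo_r\|^2/(2(\sqrt2-1)\sigma_r(\Xo))$. The limiting squared factor error is thus $O(\kappa\zeta^2/\sigma_r(\Xo))$, the same order as in \cite{bks}. Our numerical constants are crude: \eqref{eq:old} literally implies \eqref{eq:angle} with $p=0$ once $\sqrt\kappa\,\tau\ge17$.
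\end{remark}

\subsection{Cost in gradient products}

An iteration of \fgd\ multiplies the gradient by one thin matrix. To compare in this finer measure, we assume that smoothness also holds outside the cone.

\begin{proposition}\label{prop:cost}
In the setting of Theorem~\ref{thm:main}, let $\nabla f$ be $M$-Lipschitz on all symmetric matrices. Consider an iteration of a stage with $R_j\ge13\sqrt\kappa\,\zeta$; the proof of the theorem uses admissibility only in these stages.
\begin{itemize}
\item[$(a)$] If $p=0$ and $\nabla f(\Xo)=0$, an admissible update can be computed from the single product $\nabla f(W_k)Q$.
\item[$(b)$] In general, let a bound $\Gamma\ge\|\nabla f(\Xo)\|_2$ be given, and put $\bar\chi=4+(1+\theta)\Gamma/(m\sigma_r(\Xo))$. An admissible update can be computed with probability at least $1-\delta$ from $O(\sqrt{\bar\chi}\log(n\kappa\bar\chi/\delta))$ products of $\nabla f(W_k)$ with matrices of at most $2w$ columns.
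\end{itemize}
Both procedures use $O(nw)$ memory and $O(nw^2)$ further arithmetic per product.
\end{proposition}

For $\theta\le1$ and $\Gamma$ within a constant factor of $\|\nabla f(\Xo)\|_2$, halving the error bound takes $O(\sqrt{\kappa(1+\gamma)})$ products, times a logarithm. The bound for \fgd\ is $O(\kappa\tau+\gamma)$, and $\sqrt{\kappa(1+\gamma)}\le\kappa+\gamma$.

\section{Initialization}\label{sec:init}

We now ask whether the requirements on the starting point can be weakened. A small example shows the obstacle. For $0<\vartheta\le1/100$, let
\[
f\begin{pmatrix}x&y\\y&z\end{pmatrix}=(x-1)^2+(z-\vartheta^2)^2+(z-\vartheta y)^2 .
\]
This smooth convex function has the unique minimizer $u^\star u^{\star\top}$, where $u^\star=(1,\vartheta)^\top$. At $u^0=(1,0)^\top$ the gradient is $\mathrm{diag}(0,-2\vartheta^2)$, which annihilates $u^0$. So \fgd\ never moves, and its error stays equal to $\vartheta^4=\dist(u^0,u^\star)^4$. Since $u^0$ satisfies assumption (A1) of \cite{bks}, the $O(1/k)$ bound of \cite[Theorem 4.1]{bks} does not hold as stated. Spurious stationary points near the optimum are a known effect of poor conditioning; see \cite{zsl}.

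In higher dimensions the obstacle applies to every method. A \emph{first-order method of width $w$} is any adaptive, possibly randomized procedure that queries $f$ and $\nabla f$ at symmetric matrices of rank at most $w$. Its last query is its output. Its memory and computation are unrestricted.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $r,d\ge1$ be integers, $0<b\le\min\{r,d\}$, $n=r+d$ and $U^0=[I_r,\,0]^\top$. Put $M=9$ and $m=b/(144d)$. For every first-order method of width at most $r+d/2$ that makes $\nu$ queries, there is a function $f$ with the following properties.
\begin{itemize}
\item[$(i)$] It is $M$-smooth and $m$-strongly convex on all symmetric matrices.
\item[$(ii)$] Its minimizer $\Xo$ is PSD of rank $r$, with $1\le\sigma_r(\Xo)\le\sigma_1(\Xo)\le3$ and $\dist(U^0,\Uo_r)^2\le b$.
\item[$(iii)$] With probability at least $1-\nu\exp(2-\sqrt d/22)$, the output $X$ has $f(X)-f^\star\ge Mb^2/(36d)$.
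\end{itemize}
\end{theorem}

Take $d$ of order $p+\log^2(2\nu)$. The theorem then shows that the term $Mb^2/(p+1)$ in Theorem~\ref{thm:smooth} cannot be lowered below order $Mb^2/(p+\log^2(2\nu))$. For Theorem~\ref{thm:main} it gives the following converse.

\begin{corollary}\label{cor:lower}
Let $\kappa\ge1296$, $1296/\kappa\le\theta^2\le r$ and $p\le\kappa\theta^2/5184$. Suppose that a first-order method of width $r+p$ reaches $\|X-\Xo\|\le\theta/\sqrt\kappa$ with probability at least $1/2$ on every instance with condition number $\kappa$, $\rank(\Xo)=r$, $1\le\sigma_r(\Xo)\le\sigma_1(\Xo)\le3$ and $\dist(U^0,\Uo_r)\le\theta\,\sigma_r(\Uo_r)$. Then it makes at least $\frac1{15}\exp(\sqrt\kappa\,\theta/1121)$ queries.
\end{corollary}

\begin{proof}
Use $d=\lfloor\kappa\theta^2/1296\rfloor\ge\kappa\theta^2/2592$ and $b=1296d/\kappa\le\min\{\theta^2,d\}$. Then $M/m=\kappa$ and $p\le d/2$. Since $\nabla f(\Xo)=0$, the event in $(iii)$ implies $\|X-\Xo\|\ge b/\sqrt{18d}\ge6\theta/\sqrt\kappa$. Hence $\nu\exp(2-\sqrt d/22)\ge1/2$.
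\end{proof}

This bound is superpolynomial in $\kappa$ when $\kappa\theta^2\gg\log^2\kappa$. In that range, $\Theta(\kappa\theta^2)$ extra columns are necessary and sufficient for a query count polynomial in $\kappa$.

\section{Convergence proofs for \afm}\label{sec:proofs}

Dividing $f$ by $M$ does not change the iterates. In this section and in Appendices~\ref{app:lemmas} and~\ref{app:cost} we therefore take $M=1$ and $m=1/\kappa$.

\subsection{The descent lemma}

The following bound replaces any assumption on the spectrum of $\nabla f(\Xo)$. It is proved in Appendix~\ref{app:lemmas}, as are Lemmas~\ref{lem:shrink} and~\ref{lem:anchor}.

\begin{lemma}\label{lem:neg}
For all $X,X'\succeq0$, we have $\|(\nabla f(X'))_-\|\le\sqrt{2(f(X)-f^\star)}+\|X'-X\|$.
\end{lemma}

Define $F_k(X)=f(X)-f^\star+\mu_k\ell(X)$. On the PSD cone, $0\le F_{k+1}\le F_k$.

\begin{lemma}[Descent lemma]\label{lem:descent}
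Let $f$ be convex and $1$-smooth, and let $Y\succeq0$ satisfy
\begin{equation}\label{eq:H}
\|X_0-Y\|\le R,\qquad \ell(Y)\le b\le\frac{c\sqrt s}{16},\qquad f(Y)-f^\star\le2c^2 .
\end{equation}
Then Algorithm~\ref{alg:stage}, with admissible updates, satisfies for every $k\ge0$
\begin{equation}\label{eq:descent}
F_k(X_{k+1})+8t_k^2\|V_{k+1}-Y\|^2\le8\big(\rho_k+t_kc/2\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We prove by induction that
\begin{equation}\label{eq:ind}
(1-t_k)F_k(X_k)+8t_k^2\|V_k-Y\|^2\le8\rho_k^2 ,
\end{equation}
and obtain \eqref{eq:descent} along the way. For $k=0$, \eqref{eq:ind} holds because $t_0=1$.

Assume \eqref{eq:ind} for some $k$. Drop the index $k$, and mark the next iterates with a superscript $+$. Put $G=\nabla f(W)$, $H=G+\mu P=\nabla F(W)$, and
\[
A=(1-t)X+tV,\qquad T=(1-t)X+tV^+,\qquad D=(1-t)X+tY .
\]
By \eqref{eq:H} and $c\le\rho$,
\begin{equation}\label{eq:mu}
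\mu\sqrt s\ge64\rho,\qquad F(Y)\le2c^2+4\rho c\le6\rho c .
\end{equation}

\medskip\noindent\emph{Step I: Bounding the negative part of $G$.}
Convexity, \eqref{eq:ind} and \eqref{eq:mu} give $F(D)\le14\rho^2$. Hence $f(D)-f^\star\le14\rho^2$ and $\ell(D)/\sqrt s\le\rho/4$. Also $\|A-D\|=t\|V-Y\|\le\rho$. Lemma~\ref{lem:shrink} gives $\|D-\Sh(D)\|\le\rho/4$. Since $W=\Pw(A)$,
\begin{equation}\label{eq:W}
\|A-W\|\le\|A-\Sh(D)\|\le\tfrac54\rho,\qquad \|W-D\|\le\tfrac94\rho .
\end{equation}
Lemma~\ref{lem:neg} now yields $\|G_-\|\le(\sqrt{28}+\frac94)\rho\le8\rho$.

\medskip\noindent\emph{Step II: The gradient step has low rank.}
We claim that
\begin{equation}\label{eq:gap}
\text{at most $w$ eigenvalues of $N=V-\eta H$ exceed $-\eta\mu/2$.}
\end{equation}
We may assume $n>w$. The span of the $w+1$ leading eigenvectors of $N$ meets the range of $P$ in dimension at least $s$. Let $E\in\R^{n\times s}$ have orthonormal columns in this intersection. Then
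\[
s\lambda_{w+1}(N)\le\tr(E^\top NE)\le\ell(Y)+\sqrt s\,\|V-Y\|+\eta\sqrt s\,\|G_-\|-\eta\mu s .
\]
Since $1/t=16\eta\ge1$, the first three terms on the right are at most $\eta\rho\sqrt s$, $16\eta\rho\sqrt s$ and $8\eta\rho\sqrt s$. By \eqref{eq:mu}, their sum is at most $\eta\mu s/2$. This proves \eqref{eq:gap}.

Let $\Delta$ and $\widetilde N$ be as in Definition~\ref{def:adm}. Since $\widetilde N\preceq N$, the matrix $\widehat V=\Pw(\widetilde N)$ equals $\widetilde N_+$, the projection onto the whole PSD cone. Thus
\[
\|Y'-\widetilde N\|^2\ge\|\widehat V-\widetilde N\|^2+\|Y'-\widehat V\|^2\qquad\text{for all }Y'\succeq0 .
\]
Taking $Y'=V^+$ gives $\|V^+-\widehat V\|\le c/16$. Taking $Y'=Y$ and expanding the squares gives
\[
\|V^+-V\|^2-\|V-Y\|^2+2\eta\ip{H+\Delta}{V^+-Y}\le(c/16)^2-\|\widehat V-Y\|^2 .
\]
Moreover, $\ip\Delta{Y-V^+}\le\mu b/4=\rho c$. Put $a=t\|V^+-V\|=\|T-A\|$. Multiplying by $8t^2$, we obtain
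\begin{equation}\label{eq:prox}
t\ip H{V^+-Y}+8a^2+8t^2\|\widehat V-Y\|^2\le8t^2\|V-Y\|^2+t\rho c+\tfrac1{32}t^2c^2 .
\end{equation}

\medskip\noindent\emph{Step III: The penalty pays for both rank reductions.}
Let $Z=T-X^+$. By Lemma~\ref{lem:shrink} and Step I, $\|Z\|\le\frac54\rho+a$. Multiplying by $\|Z\|$ and using $2a\|Z\|\le a^2+\|Z\|^2$ gives $\|Z\|^2\le\frac52\rho\|Z\|+a^2$. The matrix $X^+$ is PSD of rank at most $w$, so $\|A-W\|\le\|A-X^+\|\le a+\|Z\|$. Therefore
\[
\tfrac12\|X^+-W\|^2\le2(a+\|Z\|)^2\le4a^2+4\|Z\|^2\le8a^2+10\rho\|Z\| .
\]
On the other hand, Lemma~\ref{lem:shrink} and \eqref{eq:mu} give
\[
\ip HZ\ge\mu\ell(Z)-\|G_-\|\,\|Z\|\ge56\rho\|Z\| .
\]
Smoothness now implies
\begin{equation}\label{eq:L}
F(X^+)\le F(W)+\ip H{T-Z-W}+\tfrac12\|X^+-W\|^2\le L,
\qquad L:=F(W)+\ip H{T-W}+8a^2 .
\end{equation}

\medskip\noindent\emph{Step IV: Combining the bounds.}
We have $T=D+t(V^+-Y)$. By convexity, $F(W)+\ip H{D-W}\le(1-t)F(X)+tF(Y)$. Adding \eqref{eq:prox} and using \eqref{eq:ind} and \eqref{eq:mu}, we get
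\begin{equation}\label{eq:Lbound}
L+8t^2\|\widehat V-Y\|^2\le8\rho^2+7t\rho c+\tfrac1{32}t^2c^2\le8\big(\rho+\tfrac7{16}tc\big)^2 .
\end{equation}
By \eqref{eq:L}, the same bound holds with $F(X^+)\ge0$ in place of $L$. Replacing $\widehat V$ by $V^+$ then increases the square root of the left side by at most $\sqrt8\,tc/16$. This proves \eqref{eq:descent}.

Finally, let $\omega=t_{k+1}/t_k=(k+2)/(k+3)$. Then $1-t_{k+1}\le\omega^2$ and $\omega(\rho_k+t_kc/2)=\rho_{k+1}$. Multiplying \eqref{eq:descent} by $\omega^2$ and using $0\le F_{k+1}\le F_k$ gives \eqref{eq:ind} for $k+1$.
\end{proof}

\subsection{Proof of linear convergence (Theorem~\ref{thm:main})}

Put $Y=\Xo_r$. The current iterate locates the eigenvectors of $Y$ with large eigenvalues, while $Q^0$ may be a better guide to the others. The anchor combines the two.

\begin{lemma}[Anchor]\label{lem:anchor}
If $\|X^j-Y\|\le R_j$ and $\ang(Q^0,Q^\star)\le\theta$, then the anchor of stage $j$ satisfies $\ell(Y)\le b_j$ and $\|PY\|\le3R_j$.
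\end{lemma}

Suppose that $\|X^j-Y\|\le R_j$ and $R_j\ge13\sqrt\kappa\,\zeta$. We show that $\|X^{j+1}-Y\|\le R_j/2$. Write $c=c_j$.

\medskip\noindent\emph{Step I: The descent lemma applies.}
By Lemma~\ref{lem:anchor} and \eqref{eq:angle},
\[
\ell(Y)\le b_j\le4R_j\theta\le\frac{R_j\sqrt s}{425\sqrt\kappa}\le\frac{c\sqrt s}{16}.
\]
Since $\nabla f(\Xo)\Xo=0$, we have $\ip{\nabla f(\Xo)}{Y-\Xo}=0$. Hence $f(Y)-f^\star\le\zeta^2/2\le2c^2$, and \eqref{eq:H} holds.

With $K=\lceil104\sqrt\kappa\rceil$ we have $c\le\rho_{K-1}\le\frac32c$. Put $F=F_{K-1}$ and $\mu=\mu_{K-1}$. Then \eqref{eq:descent} and \eqref{eq:mu} give
\[
F(\widehat X)\le32c^2,\qquad F(Y)\le8c^2,\qquad \mu\sqrt s\ge64c .
\]

\medskip\noindent\emph{Step II: From values to distances.}
The midpoint $T=(\widehat X+Y)/2$ has $F(T)\le20c^2$, but its rank may exceed $w$. Let $T'=\Sh(T)$ and $Z=T-T'$. Lemmas~\ref{lem:shrink} and~\ref{lem:neg} give
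\[
\|Z\|\le\ell(T)/\sqrt s\le c,\qquad \|(\nabla f(T'))_-\|\le(\sqrt{40}+1)c\le8c .
\]
Hence $\ip{\nabla F(T')}Z\ge(\mu\sqrt s-8c)\|Z\|\ge0$. The matrices $T'$, $\widehat X$ and $Y$ all have rank at most $w$. Apply restricted strong convexity at $T'$ to $\widehat X$ and to $Y$, and average:
\[
20c^2\ge F(T')+\ip{\nabla F(T')}Z+\tfrac m4\big(\|\widehat X-T'\|^2+\|Y-T'\|^2\big)\ge\tfrac m8\|\widehat X-Y\|^2 .
\]
Thus $\|\widehat X-Y\|^2\le160\kappa c^2\le R_j^2/4$. In particular, the test in line 5 of Algorithm~\ref{alg:afm} is passed, and $X^{j+1}=\widehat X$.

\medskip\noindent\emph{Step III: The remaining stages.}
Let $J$ be the first index with $R_J<13\sqrt\kappa\,\zeta$, with $J=\infty$ if $\zeta=0$. By induction, $\|X^j-Y\|\le R_j$ for $j\le J$. For $j>J$, the test in line 5 gives
\[
\|X^j-Y\|\le R_J+\tfrac32\sum_{i\ge J}R_i=4R_J\le52\sqrt\kappa\,\zeta .
\]
The rank bounds hold by construction, and each iteration evaluates one gradient. \qed

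\subsection{Proof of sublinear convergence (Theorem~\ref{thm:smooth})}

Condition \eqref{eq:H} holds with $Y=\Xo$. By \eqref{eq:descent} at index $k-1$,
\[
f(X_k)-f^\star\le8\Big(\frac{2R}{k+1}+\frac{3c}2\Big)^2=32\Big(\frac R{k+1}+\frac{12\,b}{\sqrt s}\Big)^2 .
\]
Restoring the factor $M$ completes the proof. \qed

\section{Related work}\label{sec:related}

\noindent\textbf{Local guarantees for factored methods.}
The factorization goes back to Burer and Monteiro \cite{bm}. Following \cite{bks}, Park et al.\ \cite{park} treated rectangular matrices, with a relative radius of order $1/\sqrt\kappa$. Tong, Ma and Chi \cite[Theorem 4]{tong} showed that scaled gradient descent takes $O(\kappa\log(1/\varepsilon))$ iterations from distance of order $\sigma_r(\Xo)/\sqrt\kappa$. Li and Lin \cite{lilin} obtained an accelerated dependence on $\kappa$. Their radius and rate also depend on $\tau$ and on an $r\times r$ submatrix of $\Uo_r$. Zhang, Fattahi and Zhang \cite{precgd} use preconditioning to keep a local linear rate when the width exceeds the rank.

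In these results, extra columns are not used to admit worse starting points. The analyses of \cite{tong,lilin} need smoothness only on low-rank matrices, whereas we assume it on the cone, as in \cite{bks}. Table~\ref{tab} lists the orders.

\medskip\noindent\textbf{Global guarantees with many columns.}
Iterative hard thresholding succeeds at rank $O(\kappa^2r)$ \cite{jtk}, and the factored objective has no spurious local minima above width $(\kappa-1)^2r/4$ \cite{zhang}. Allen-Zhu et al.\ \cite{allenzhu} keep the rank at $O(r\kappa\log\kappa)$ for strongly convex problems over a trace-norm ball. Axiotis and Sviridenko \cite{axiotis} reach rank $O(r(\kappa+\log(1/\varepsilon)))$ with an adaptive quadratic regularizer. Their guarantee is against any rank-$r$ matrix, which ours is not.

For smooth $f$, Hazan's method \cite{hazan} uses $O(M(\tr\Xo)^2/\varepsilon)$ gradients and as many columns. Theorem~\ref{thm:smooth} accelerates the first count. In the second, it replaces $\tr\Xo$ by the trace outside the anchor.

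\medskip\noindent\textbf{Convex methods with low-rank steps.}
The closest result linking rank and initialization is due to Garber \cite{garber}. He shows that projected and accelerated gradient steps have low rank in a ball around the optimum, and that this ball grows with the permitted rank. Its radius is proportional to a spectral gap of $\nabla f(\Xo)$, so it can vanish under our assumptions. The eigenvalue count in Step II of Lemma~\ref{lem:descent} is of the same kind as his, with the gap supplied by the penalty.

Several other ingredients are borrowed. Without its rank reductions and penalty, Algorithm~\ref{alg:stage} is the accelerated scheme of Auslender and Teboulle \cite{at}. Penalties that favor a prior support or subspace are used in \cite{vaswani,eftekhari} to reduce sample complexity. Xiao and Zhang \cite{xiao} keep iterates sparse by decreasing a penalty gradually. The shrinkage is adapted from \cite{liberty}.

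\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Width & Initialization & Gradients per halving of the error\\
\midrule
\cite{bks} & $r$ & $\dist\lesssim\sigma_r(\Uo_r)/(\kappa\tau)$ & $\kappa\tau+\gamma$\\
\cite{lilin} & $r$ & $\dist\lesssim\sigma_r(\Uo_r)/(\kappa\tau^{3/2})$ at best & $\sqrt\kappa\,\tau$ at best\\
\cite{tong} & $r$ & $\|X^0-\Xo\|\lesssim\sigma_r(\Xo)/\sqrt\kappa$ & $\kappa$\\
\cite{allenzhu} & $r\kappa\log\kappa$ & arbitrary & $\kappa$\\
\midrule
Theorem~\ref{thm:main} & $r+p$ & $\ang\lesssim\sqrt{(p+1)/\kappa}$ & $\sqrt\kappa$\\
\bottomrule
\end{tabular}
\caption{Linear convergence to a rank-$r$ optimum, up to constants. Each of the first three initialization conditions implies $\ang\lesssim1/\sqrt\kappa$. References \cite{tong,allenzhu} concern rectangular matrices.}\label{tab}
\end{table}

\section{Conclusion}

The width that a first-order method needs for \eqref{eq:problem} is governed by the principal angles of its starting subspace. About $\kappa\|\sin\Theta\|_F^2$ columns beyond the rank suffice for the accelerated rate. With a small fraction of that number, the query complexity is exponential in $\sqrt\kappa\|\sin\Theta\|_F$.

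Some questions remain. Our constants are large, and the lower bound is superpolynomial only when $\kappa\theta^2\gg\log^2\kappa$. Unlike \fgd, the method takes $m$ and a bound on the initial distance as inputs. It would be useful to remove these inputs and to let the method choose $p$ as it runs.

\appendix

\section{Supporting lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
The two terms of $\Sh(T)$ are PSD, of ranks at most $r$ and $p$. The matrix $Z$ has the eigenvectors of $U_2U_2^\top$, with eigenvalues $\min\{\lambda_i(U_2U_2^\top),\lambda\}$. Thus $0\preceq Z\preceq T$ and $Z=PZP$.

Assume $Z\ne0$, as otherwise there is nothing to prove. Its largest eigenvalue $\lambda$ has multiplicity at least $s$, so $\|Z\|_2\le\|Z\|/\sqrt s$. The two inequalities now follow from
\[
\|Z\|^2\le\|Z\|_2\tr Z=\|Z\|_2\,\ell(Z)
\]
and
\[
\|Z\|^2\le\ip ZT=\ip Z{PDP}+\ip Z{T-D}\le\|Z\|_2\,\ell(D)+\|Z\|\,\|T-D\| .\qedhere
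\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
Let $G=\nabla f(X)$. The point $X+G_-$ is feasible, so $f^\star\le f(X+G_-)\le f(X)-\frac12\|G_-\|^2$. This proves the case $X'=X$. The quantity $\|G_-\|$ is the distance from $G$ to the PSD cone, so it is $1$-Lipschitz in $G$. The general case follows from smoothness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $\beta=R_j/\theta$. The anchor minimizes $\|PX^j\|^2+\beta^2\|PQ^0\|^2$ over all anchors. Comparing with the anchor $Q^\star$ shows that the minimum is at most $R_j^2+\beta^2\theta^2=2R_j^2$. The triangle inequalities for the norm and for $\ang$ give
\[
\|PY\|\le\|PX^j\|+R_j,\qquad \beta\|PQ^\star\|\le\beta\|PQ^0\|+R_j .
\]
Hence $\|PY\|^2+\beta^2\|PQ^\star\|^2\le8R_j^2$, which proves the second claim.

Write $Y=\sum_{i\le r}\sigma_iq_iq_i^\top$, where $q_i$ are the columns of $Q^\star$. The last bound reads $\sum_i(\sigma_i^2+\beta^2)\|Pq_i\|^2\le8R_j^2$. Since $\sigma_i^2+\beta^2\ge\sigma_i\max\{2\beta,\sigma_r\}$,
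\[
\ell(Y)=\sum_i\sigma_i\|Pq_i\|^2\le\frac{8R_j^2}{\max\{2\beta,\sigma_r\}}\le b_j .
\]
The final step uses Weyl's inequality $\sigma_r\ge\lambda_r(X^j)-R_j$.
\end{proof}

\section{Initialization proofs}

We prove Theorem~\ref{thm:lower} by planting a rank-$r$ minimizer in a fixed quadratic. The change will be invisible at any given low-rank matrix, except with small probability.

\medskip\noindent\emph{Step I: The planted matrix.}
Let $\epsilon^2=b/d\le1$. Let $\pi(i)\in\{1,\dots,r\}$ be congruent to $i$ modulo $r$. For $z\in\{\pm1\}^d$, let $B_z\in\R^{d\times r}$ have entries $z_i$ at positions $(i,\pi(i))$ and zeros elsewhere. Put
\[
U_z=\begin{pmatrix}I_r\\ \epsilon B_z\end{pmatrix},\qquad X_z=U_zU_z^\top,\qquad
\bar X=\begin{pmatrix}I_r&0\\0&\epsilon^2I_d\end{pmatrix},\qquad y=X_z-\bar X .
\]
Then $\dist(U^0,U_z)^2\le\epsilon^2d=b$, and the nonzero eigenvalues of $X_z$ lie in $[1,1+\epsilon^2\lceil d/r\rceil]\subseteq[1,3]$. Each row of $B_zB_z^\top-I$ has at most $d/r$ nonzero entries, all equal to $\pm1$. Since $\epsilon^2d\le r$,
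\begin{equation}\label{eq:y}
\|y\|^2\le2\epsilon^2d+\epsilon^4d^2/r\le3\epsilon^2d .
\end{equation}

For symmetric $X$, write $x=X-\bar X$, with blocks $x_{11},x_{21},x_{22}$. Let $\HH$ be the operator that fixes the $(2,2)$ block and multiplies the other blocks by $\epsilon^2$. Set
\[
\|x\|_\HH^2=\ip{\HH x}x=\epsilon^2\|x_{11}\|^2+2\epsilon^2\|x_{21}\|^2+\|x_{22}\|^2 .
\]
If $\rank X\le r+d/2$, the Eckart--Young theorem gives
\begin{equation}\label{eq:far}
\|x\|_\HH^2\ge\epsilon^4\|\bar X^{-1/2}X\bar X^{-1/2}-I_n\|^2\ge\epsilon^4d/2 .
\end{equation}

\medskip\noindent\emph{Step II: The objective.}
Recall that $m=\epsilon^2/144$. For symmetric $g$, define
\[
\psi_0(g)=\tfrac12\ip g{\HH^{-1}g},\qquad
\psi_1(g)=\ip gy+\tfrac1{16}\|g+my\|^2+2m\|y\|^2,\qquad \psi=\max\{\psi_0,\psi_1\}.
\]
The function $\psi$ is $\frac18$-strongly convex. Its Fenchel conjugate $\psi^*$ is therefore convex and $8$-smooth, and $\nabla\psi^*(x)=g$ exactly when $x\in\partial\psi(g)$. Let
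\[
f_z(X)=\tfrac m2\|x\|^2+\psi^*(x),\qquad \bar f(X)=\tfrac m2\|x\|^2+\tfrac12\|x\|_\HH^2 .
\]
Then $f_z$ satisfies $(i)$.

At $g=-my$ we have $\psi_1(g)=m\|y\|^2\ge\psi_0(g)$ and $\nabla\psi_1(g)=y$. Thus $\nabla\psi^*(y)=-my$ and $\psi^*(y)=-2m\|y\|^2$. It follows that $\nabla f_z(X_z)=0$ and $f_z(X_z)\le0$. This proves $(ii)$.

\medskip\noindent\emph{Step III: Queries that reveal nothing.}
Fix $X$ of rank at most $r+d/2$, and suppose that
\begin{equation}\label{eq:blind}
\ip{\HH x}y\le\tfrac14\|x\|_\HH^2 .
\end{equation}
By \eqref{eq:y} and \eqref{eq:far}, $3m\|y\|^2\le\epsilon^4d/16\le\frac18\|x\|_\HH^2$. Also $\|\HH x\|\le\|x\|_\HH$. Hence
\[
\psi_1(\HH x)\le\tfrac14\|x\|_\HH^2+\tfrac18\|x\|_\HH^2+3m\|y\|^2\le\tfrac12\|x\|_\HH^2=\psi_0(\HH x).
\]
So $x\in\partial\psi(\HH x)$, and $f_z$ has the same value and gradient at $X$ as $\bar f$. Moreover,
\[
f_z(X)-f_z(X_z)\ge\tfrac12\|x\|_\HH^2\ge\epsilon^4d/4=Mb^2/(36d).
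\]

\medskip\noindent\emph{Step IV: Most queries reveal nothing.}
Let $z$ be uniformly random. Then
\[
\ip{\HH x}y=2\epsilon^3\sum_i(x_{21})_{i,\pi(i)}z_i+2\epsilon^2\sum_{i<j,\ \pi(i)=\pi(j)}(x_{22})_{ij}z_iz_j
\]
is a polynomial of degree at most two. By \eqref{eq:far}, its second moment is at most
\[
4\epsilon^6\|x_{21}\|^2+2\epsilon^4\|x_{22}\|^2\le2\epsilon^4\|x\|_\HH^2\le4\|x\|_\HH^4/d .
\]
A nonzero polynomial $h$ of degree at most two in independent uniform signs satisfies $\Pr[|h|\ge u(\mathbb Eh^2)^{1/2}]\le\exp(-u/e)$ for $u\ge2e$ \cite[Theorem 9.23]{odonnell}. The bound $\exp(2-u/e)$ therefore holds for all $u>0$. With $u=\sqrt d/8$, we find that \eqref{eq:blind} fails with probability at most $\exp(2-\sqrt d/22)$.

Now fix the random seed of the method and run it on $\bar f$. Its $\nu$ queries do not depend on $z$. With probability at least $1-\nu\exp(2-\sqrt d/22)$, all of them satisfy \eqref{eq:blind}. On that event the run on $f_z$ is identical, and Step III bounds the error of its output from below. Averaging over the seed, some fixed $z$ satisfies $(iii)$. \qed

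\section{Computing the update}\label{app:cost}

We prove Proposition~\ref{prop:cost}. Use the notation of Lemma~\ref{lem:descent} with $Y=\Xo_r$, and assume that the earlier updates were admissible. Let $G^\star=\nabla f(\Xo)$. Since $f$ is convex and $1$-smooth on the whole space,
\[
\|\nabla f(D)-G^\star\|^2\le2\big(f(D)-f^\star-\ip{G^\star}{D-\Xo}\big)\le28\rho^2 .
\]
Together with \eqref{eq:W} and \eqref{eq:mu}, this gives
\begin{equation}\label{eq:two}
\|G-G^\star\|\le8\rho\le\mu\sqrt s/8 .
\end{equation}

\subsection{Proof of part $(a)$}

Here $\|G\|_2\le\mu/8$, so $\Delta=\frac\mu8P-PGP$ satisfies $0\preceq\Delta\preceq\frac\mu4P$. For this choice,
\[
\widetilde N+\tfrac98\eta\mu I=V+\tfrac98\eta\mu\,QQ^\top-\eta\big(GQQ^\top+QQ^\top G-QQ^\top GQQ^\top\big).
\]
The right side depends on $G$ only through $GQ$. Its range lies in the span of the columns of $V$, $Q$ and $GQ$, which has dimension at most $3r$. On the orthogonal complement, $\widetilde N$ is a negative multiple of the identity. So $\Pw(\widetilde N)$ is obtained from an eigenproblem of size at most $3r$. \qed

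\subsection{Proof of part $(b)$}

We use Chebyshev-filtered subspace iteration, started from the anchor and a random block.

\medskip\noindent\emph{Step I: The spectrum of $N$.}
Put $g=\eta\mu/2$, $\Lambda=\eta(\Gamma+2\mu)$ and $\chi=\Lambda/g=4+2\Gamma/\mu$. We have $N\succeq-\eta(\Gamma+\mu)I-\eta(G-G^\star)$. By \eqref{eq:two}, at most $p$ eigenvalues of $N$ are below $-\Lambda$. By \eqref{eq:gap}, at most $w$ are above $-g$. Let $E$ hold orthonormal eigenvectors for the $n'\le w+p$ eigenvalues outside $[-\Lambda,-g]$.

To bound $\chi$, note that
\[
\max\{2R_j/\theta,\ \lambda_r(X^j)-R_j\}\ge\max\{2R_j/\theta,\ \sigma_r(\Xo)-2R_j\}\ge\frac{\sigma_r(\Xo)}{1+\theta}.
\]
Hence $\mu\ge4c^2/b_j\ge m\sigma_r(\Xo)/(1352(1+\theta))$, and $\chi=O(\bar\chi)$.

\medskip\noindent\emph{Step II: The procedure.}
Let $\phi$ be the Chebyshev polynomial of degree $q$, rescaled to the interval $[-\Lambda,-g]$. Then $|\phi|\le1$ on that interval, and $\phi(\lambda)\ge\frac12\exp(2q/\sqrt\chi)$ for $\lambda\ge0$. Draw a standard Gaussian matrix $\Omega\in\R^{n\times(w+p)}$. Let $S$ be an orthonormal basis of the range of $\phi(N)[Q,\Omega]$, and return
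\[
V^+=S\,\Pw(S^\top NS)\,S^\top .
\]
By the three-term recurrence, this takes $q+1$ products of width at most $2w$ and $O(nw)$ memory. By interlacing, $S^\top NS$ has at most $w$ positive eigenvalues. So $V^+$ is the nearest PSD matrix to $N$ whose range lies in that of $S$. It remains to exhibit one good matrix of this kind. If $N_+=0$ the update is exact, so assume $N_+\ne0$.

\medskip\noindent\emph{Step III: A good matrix in the subspace.}
Let $\Omega_1$ consist of the first $n'$ columns of $\Omega$, and put $\Pi=\Omega_1(E^\top\Omega_1)^{-1}E^\top$. Then $E^\top(I-\Pi)=0$. The inverse of an $n'\times n'$ standard Gaussian matrix has spectral norm above $u$ with probability at most $2.35\sqrt{n'}/u$ \cite{sst}. Together with Markov's inequality for $\|\Omega_1\|^2$, this gives $\|I-\Pi\|_2\le8(n/\delta)^{3/2}$ with probability at least $1-\delta$.

Write $N_+=\sum_i\lambda_iu_iu_i^\top$, with $\lambda_i>0$ and orthonormal $u_i$. The vector $u_i-(I-\Pi)Pu_i=QQ^\top u_i+\Pi Pu_i$ lies in the range of $[Q,\Omega]$. Applying $\phi(N)/\phi(\lambda_i)$ shows that the range of $S$ contains a vector $u_i+v_i$ with
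\[
E^\top v_i=0,\qquad \|v_i\|\le\xi\|Pu_i\|,\qquad \xi:=16(n/\delta)^{3/2}\exp(-2q/\sqrt\chi).
\]
Let $V'=\sum_i\lambda_i(u_i+v_i)(u_i+v_i)^\top$. If $\xi\le1$, then
\[
\|V'-N_+\|\le2\xi\|PN_+\|+\xi^2\ell(N_+)\le3\xi\sqrt n\,\|PN_+\| .
\]
Since $N_-u_i=0$ and $E^\top v_i=0$, it follows that
\begin{equation}\label{eq:excess}
\|V'-N\|^2-\|N_+-N\|^2=\|V'-N_+\|^2+2\sum_i\lambda_iv_i^\top N_-v_i\le\xi^2\big(9n\|PN_+\|^2+2\Lambda\ell(N_+)\big).
\end{equation}

\medskip\noindent\emph{Step IV: The required degree.}
Apply the proof of Lemma~\ref{lem:descent} to the exact update $N_+$, with $\Delta=0$, and let $T,a,L$ refer to that update. Within a stage, $1/t\le53\sqrt\kappa$, so $\rho/t\le4R_j$. By \eqref{eq:descent}, $\|N_+-Y\|\le\frac32\rho/t\le6R_j$. Lemma~\ref{lem:anchor} then gives $\|PN_+\|\le9R_j$.

Next, smoothness, \eqref{eq:W} and \eqref{eq:Lbound} give
\[
\mu t\,\ell(N_+)\le F(T)\le F(W)+\ip H{T-W}+\tfrac12\big(a+\tfrac54\rho\big)^2\le L+2\rho^2\le20\rho^2 .
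\]
Since $\Lambda=\chi\mu/(32t)$, we get $\Lambda\ell(N_+)\le10\chi R_j^2$. The right side of \eqref{eq:excess} is thus at most $\xi^2R_j^2(729n+20\chi)$. This is below $(c/16)^2=R_j^2/(416^2\kappa)$ for a degree $q=O(\sqrt\chi\log(n\kappa\chi/\delta))$. For that degree, $V^+$ is admissible. \qed

\end{document}
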